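# Stacked Boolean autoencoders and the cost of layer-wise optimality

Claude

*Autonomous unpublished manuscript*

**Abstract** Over the real numbers, a stack of optimal linear autoencoders is optimal. We determine how badly this composition law fails for unrestricted Boolean autoencoders on uniform bits, at fixed depth and large width. We assume that every layer attains Shannon's bound and that the layers are joined by independent random isometries of the hypercube. The hidden states may be labeled in any way. Suppose the layers have rates $r_\ell$, bounded away from 0 and 1, and input-output correlations $\rho_\ell<1$. Then the largest expected fraction of the variance that the top layer can retain is $\Theta(\prod r_\ell\rho_\ell^2)$, with constants independent of the depth. Simply deleting input bits retains $\prod r_\ell$, which is larger by a factor exponential in the depth. If the hidden states are equiprobable, the largest expected correlation between the input and the output of the stack is $\Theta(\prod r_\ell\rho_\ell)$. For two layers, we find the exact loss in the limit where the first rate tends to 0.

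**Keywords** Autoencoders · Clustering · Deep architectures · Rate-distortion theory

**Mathematics Subject Classification** 68T05 · 94A34

## 1 Introduction

A deep autoencoder can be built one layer at a time, each layer learning to compress the hidden activity of the previous one [13]. For real linear autoencoders with squared error nothing is lost in this way, because principal subspaces are nested [2,3]. Baldi [2] lists the effect of such composition among the basic questions to be asked of every class of autoencoders. He also shows that the unrestricted Boolean autoencoder solves a clustering problem on the hypercube, so that a Boolean stack performs hierarchical clustering [1]. How good is this clustering?

The question is complicated by the two invariances in [2, Theorem 1]. First, the hidden states of a layer can be relabeled by any permutation. A poor labeling destroys the geometry on which the next layer relies, but one may hope that a good labeling preserves it. Second, on uniform data, a layer can be moved by any isometry of its input cube without changing its error. Here we allow the best labeling, and choose the isometry at random.

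We show that no labeling rescues the composition law. Up to a constant, each optimal layer costs a further factor $\rho_\ell^2$ in retained variance, and systematic linear codes show that this factor is exact (Theorem 2). With layers that halve the width, three optimal layers retain less than $0.119$ of the variance, whereas keeping one input bit in eight retains $0.125$. Even two layers can lose an unbounded factor, which we compute at low first rate (Theorem 3). Both results follow from a structure theorem for all asymptotically optimal decoders (Theorem 1).

The closest earlier work is in information theory. Choosing a labeling is the index assignment problem for quantizers [25]. The difficulty of making one code good at two noise levels is quantified in [14,19] and, for erasures, in [20]. Those bounds concern a single code facing channel noise. To our knowledge, they give neither the sharp loss per layer nor a bound that can be iterated through a stack. In the other direction, jointly designed hierarchies lose nothing [9], so some assumption on how the layers are joined is necessary (see Discussion).

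## 2 The stacking problem

### 2.1 Optimal layers

Let $\mathbb H^n=\{-1,1\}^n$, with uniform law $\mathcal U$ and Hamming distance $\Delta$. The *overlap* of $x$ and $x'$ is $\langle x,x'\rangle/n=1-2\Delta(x,x')/n$. Entropy $H$, mutual information $I$, and divergence $D$ are in nats. We write $N_\rho y$ for $y$ with each coordinate multiplied by an independent sign of mean $\rho$.

Let $\eta(\rho)$ be the entropy of such a sign. For $0<r<1$, define $\rho(r)\in(0,1)$ by $\eta(\rho(r))=(1-r)\ln2$. The expansion $\ln2-\eta(\rho)=\sum_{k\ge1}\rho^{2k}/(2k(2k-1))$ gives

$$r\le\rho(r)^2\le 2r\ln2,\qquad \rho(r)^2=2r\ln2+O(r^2).\tag{1}$$

A *layer of rate $r$* is a sequence of maps $B:\mathbb H^n\to\mathbb H^p$ and $A:\mathbb H^p\to\mathbb H^n$ with $n\to\infty$ and $p/n\to r$. For uniform $x$, Shannon's theorem [5] says that the largest mean overlap of $x$ and $A(B(x))$ tends to $\rho(r)$. The layer is:

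1. *optimal* if its mean overlap tends to $\rho(r)$;
2. *balanced* if $B(x)$ is exactly uniform.

Global minimizers of the Hamming distortion are optimal, under every labeling. They are not assumed to be balanced.

### 2.2 Stacks

Fix a depth $L$ and layers $(A_\ell,B_\ell)$ of rates $r_\ell$, with widths $n=n_0>\dots>n_L$. Put $\rho_\ell=\rho(r_\ell)$ and $R=\prod r_\ell$. A *wiring* is a list $g=(g_1,\dots,g_{L-1})$, where $g_\ell$ is an isometry of $\mathbb H^{n_\ell}$, that is, a signed permutation of the coordinates. With $g_0$ the identity, the stack computes

$$h_0=x,\quad h_\ell=B_\ell(g_{\ell-1}h_{\ell-1}),\qquad \hat h_L=h_L,\quad \hat h_{\ell-1}=g_{\ell-1}^{-1}A_\ell(\hat h_\ell).$$

Throughout, $x$ is uniform, and the $g_\ell$ are independent, uniform, and drawn after the layers have been chosen. When the layers are balanced, each is trained on uniform data, and independent runs of any training procedure that respects the symmetry of the cube produce exactly this model. In general, it expresses the assumption that the layers are not aligned with one another.

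For a fixed wiring we consider

$$V(g)=\frac1n\mathbb E\,\big|\mathbb E[x\mid h_L]\big|^2,\qquad K(g)=\frac1n\mathbb E\langle x,\hat h_0\rangle .$$

The retained variance $V$ measures the clustering. The mean Hamming distance from a point to a random member of its cluster is $n(1-V)/2$. The Hamming distortion of the stack is $n(1-K)/2$.

A single optimal layer of rate $R$ has $V\to\rho(R)^2$ (by Lemma 1 below) and $K\to\rho(R)$. Keeping $n_L$ input bits and deleting the others gives $V\to R$ and $K\to R$.

## 3 Known preliminary results

We use the following facts. Matrix norms $\|\cdot\|$ are Frobenius norms.

**(F1) Transport** [15]. If $\nu$ is a product law on $\mathbb H^n$, then any law $\mu$ can be coupled to $\nu$ with mean Hamming distance at most $\sqrt{nD(\mu\|\nu)/2}$.

**(F2) Entropy inequality.** $\mathbb E_\mu f\le D(\mu\|\nu)+\ln\mathbb E_\nu e^f$.

**(F3) Gaussian observations** [12,17]. For a bounded random vector $v$, let $v^\gamma=\gamma v+W_\gamma$, where $W$ is an independent standard Brownian motion. For any further observation $Z$,

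$$\frac{d}{d\gamma}I(v;v^\gamma\mid Z)=\tfrac12\mathbb E\operatorname{tr}\operatorname{Cov}(v\mid Z,v^\gamma).$$

In particular $I(v;v^\gamma\mid Z)\le\gamma\mathbb E|v|^2/2$. For a bounded vector $f$, the martingale $\mathbb E[f\mid Z,v^\gamma]$ has differential $\operatorname{Cov}(f,v\mid Z,v^\gamma)\,d\widetilde W_\gamma$, with $\widetilde W$ a Brownian motion. Finally, if $y$ is a function of $h$, then $I(h;y^\gamma,h^s)$ is jointly concave in $(\gamma,s)$.

**(F4) Bernstein's theorem** [24, Chap. IV]. A function on $[0,1)$ whose forward differences of all orders $k\ge0$ are non-negative is a power series with non-negative coefficients.

For a standard Gaussian $G$, put

$$m(s)=\mathbb E\tanh^2(s+\sqrt sG),\qquad I_0(s)=s-\mathbb E\ln\cosh(s+\sqrt sG).$$

These are the retained variance and the information in a Gaussian observation of one fair sign. The function $m$ increases from 0 to 1, with $m'\le m'(0)=1$, and $I_0'=(1-m)/2$. Define

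$$\Phi(t)=\frac1{2\ln2}\int_0^t m^{-1}(q)\,dq.$$

Differentiation in $s$ shows that

$$\Phi(m(s))\ln2=I_0(s)-\frac s2(1-m(s)).\tag{2}$$

Thus $t^2/(4\ln2)\le\Phi(t)\le1$, and $\Phi(t)\sim t^2/(4\ln2)$ as $t\to0$.

## 4 The profile of an optimal layer

In this section we bound the overlap of two decoded vectors in terms of the overlap of their hidden vectors. For exactly uniform hidden vectors and independent noise, Fourier analysis would be the natural tool. However, optimality only controls laws up to divergence $o(n)$, and such laws can live on a vanishing fraction of the cube. We therefore build a version of the Efron–Stein decomposition [6] that is insensitive to $o(n)$ information. The device of adding a weak side observation is borrowed from [8,16].

In the proofs, limits and $o(\cdot)$ are taken along an arbitrary free ultrafilter, so that bounded sequences converge. Bounds proved for every ultrafilter hold for ordinary upper limits.

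### 4.1 White codes

A *white code of rate $r$* consists of a random $h\in\mathbb H^p$ and a map $A:\mathbb H^p\to\mathbb H^n$, with $p/n\to r$, such that for $y=A(h)$ and $\rho=\rho(r)$,

$$H(h)=p\ln2-o(n),\qquad H(N_\rho y)=n\ln2-o(n).$$

The first lemma is a form of the usual backward-channel property of good source codes (compare [23]).

**Lemma 1** *Let $(A,B)$ be an optimal layer with uniform input $u$, and put $h=B(u)$, $y=A(h)$. Let $g$ be any discrete variable with $H(u\mid g)=n\ln2-o(n)$. Then $H(h\mid g)=p\ln2-o(n)$. Conditionally on $(h,g)$, one can couple $u$ to $N_\rho y$ so that their overall mean distance is $o(n)$. Moreover, $(h,A)$ is white.*

*Proof* The logarithm of the probability that $N_\rho y$ equals $u$ is affine in $\langle u,y\rangle$. By optimality its mean is $-n\eta(\rho)+o(n)$. Hence the mean divergence of the conditional law of $u$ from that of $N_\rho y$ is

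$$n\eta(\rho)-H(u\mid h,g)+o(n)=H(h\mid g)-p\ln2+o(n).$$

This is non-negative and $H(h\mid g)\le p\ln2$. The first claim follows, and (F1) gives the coupling.

Let $Q$ be the unconditional law of $N_\rho y$. Changing one coordinate changes $\ln Q$ by at most $\ln\frac{1+\rho}{1-\rho}$. As in [18], the coupling gives $H(Q)=-\mathbb E\ln Q(u)+o(n)\ge n\ln2-o(n)$. ∎

### 4.2 Negligible information

For a random vector with $|v|^2\le n$, define

$$e(v\mid Z)=\lim_{\gamma\downarrow0}\lim_n\frac1n\mathbb E\big|\mathbb E[v\mid Z,v^\gamma]\big|^2 .$$

The expectation increases with $\gamma$. Along any sequence $\gamma_n\to0$, the limit is therefore at most $e(v\mid Z)$, with equality if $\gamma_n\to0$ slowly enough. We call such a sequence *slow*. Finitely many slowness requirements can be met together. By (F3), the right derivative at 0 of $\gamma\mapsto\lim I(v;v^\gamma\mid Z)/n$ is

$$\tfrac12\big(\lim\mathbb E|v|^2/n-e(v\mid Z)\big).\tag{3}$$

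**Lemma 2** *Let $|v|^2,|v'|^2\le n$.*

*(1) If $I(v;\Lambda\mid Z)=o(n)$, then $\lim\frac1n\mathbb E|\mathbb E[v\mid Z,\Lambda]|^2\le e(v\mid Z)$.*

*(2) If $I(v;v'\mid Z)=o(n)$, then $|\lim\frac1n\mathbb E\langle v,v'\rangle|\le\sqrt{e(v\mid Z)\,e(v'\mid Z)}$.*

*Proof* (1) We have $I(v;v^\gamma\mid Z)-I(v;v^\gamma\mid Z,\Lambda)=I(\Lambda;v^\gamma\mid Z)=o(n)$. By (3), $e(v\mid Z,\Lambda)=e(v\mid Z)$, which implies the claim.

(2) For slow $\gamma_n$, let $w=v^{\gamma_n}$ and $\bar v=\mathbb E[v\mid Z,w]$. Define $w'$ and $\bar v'$ similarly. Part (1) applies to $\Lambda=(w,v',w')$. Since $\bar v$ already attains the bound in (1), Pythagoras' theorem gives

$$\mathbb E\big|\mathbb E[v\mid Z,w,v',w']-\bar v\big|^2=o(n).$$

Thus $\mathbb E\langle v,v'\rangle=\mathbb E\langle\bar v,v'\rangle+o(n)$. The symmetric estimate lets us replace $v'$ by $\bar v'$. Now apply Cauchy–Schwarz. ∎

### 4.3 Generic pairs

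For $|t|<1$, a pair $(h,h')\in\mathbb H^p\times\mathbb H^p$ is *$t$-generic* if its law has divergence $o(n)$ from the law of $(u,N_tu)$ with $u$ uniform.

The *$(\alpha,s)$-channel* keeps each coordinate of $h^s$ independently with probability $\alpha$, and replaces the others by 0. Call its output $z$. Its *reference law* on triples $(h,z,h')$ takes $h$ uniform and $h'$ a conditionally independent copy of $h$ given $z$. Under this law, $(h,h')$ is distributed as $(u,N_tu)$ with $t=\alpha m(s)$.

**Lemma 3** *Let $t=\alpha m(s)$, and let $y=A(h)$ and $y'=A'(h')$ take values in $\mathbb H^n$. Let $z,z'$ be the channel outputs for $h,h'$.*

*(1) If $(h,h')$ is $t$-generic, then $|\lim\frac1n\mathbb E\langle y,y'\rangle|\le\sqrt{e(y\mid z)\,e(y'\mid z')}$.*

*(2) If $H(h)=p\ln2-o(n)$, there is a $t$-generic pair $(h,h')$ with equal marginals such that $\lim\frac1n\mathbb E\langle A(h),A(h')\rangle=e(y\mid z)$.*

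*Proof* (1) Draw $\tilde z$ from the reference law conditioned on $(h,h')$. The resulting triple has divergence $o(n)$ from the reference law. Under the latter $h$ and $h'$ are conditionally independent, so $I(h;h'\mid\tilde z)=o(n)$. By Lemma 2(2) and symmetry, it suffices to show that $e(y\mid\tilde z)=e(y\mid z)$.

By the chain rule, the law of $\tilde z$ given $h$ has mean divergence $o(n)$ from the law of $z$ given $h$. Fix $\gamma\ge0$, put $w=y^\gamma$, and let $\mu$ be the law of $h$. The posterior of $h$ given $(z,w)$ is proportional to $\mu(h)\exp(\langle z,h\rangle+\langle w,A(h)\rangle)$. Its negative logarithm $f(h,z,w)$ satisfies $|\partial f/\partial z_j|\le2$.

Given $(h,w)$, the $z_j$ are independent and sub-Gaussian. Exposing them one at a time shows that $f$ minus its conditional mean has log-moment generating function $O(p\lambda^2)$. Applying (F2) to $\pm\lambda f$, with $\lambda$ small, gives

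$$\mathbb Ef(h,\tilde z,w)=\mathbb Ef(h,z,w)+o(n)=H(h\mid z,w)+o(n).$$

The left side exceeds $H(h\mid\tilde z,w)$ by the mean divergence between the two posteriors, which is $o(n)$ by the chain rule. Subtracting this identity from its case $\gamma=0$ gives $I(y;y^\gamma\mid\tilde z)=I(y;y^\gamma\mid z)+o(n)$. Now use (3).

(2) Let $w=y^{\gamma_n}$ with $\gamma_n$ slow, and let $h'$ be a conditionally independent copy of $h$ given $(z,w)$. The overlap has the required limit. By the chain rule and convexity, $(h,z,h')$ has divergence at most $2D(\mu\|\mathcal U)+I(h;w\mid z)=o(n)$ from the reference law. ∎

Apply (2) to one channel and (1) to another with the same $t$. It follows that, for a white code, $e(y\mid z)$ depends only on $t$. We write $\xi(t)$ for this value and call $\xi:[0,1)\to[0,1]$ the *profile* of the code.

**Theorem 1 (Profile)** *The profile of a white code of rate $r$ has the following properties.*

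***(1) Expansion*** *$\xi(t)=\sum_{k\ge0}c_kt^k$, with $c_k\ge0$ and $\sum c_k\le1$.*

***(2) Low order terms*** *$c_0=0$ and $c_1\le r$. Consequently $\xi(t)\le rt+(1-r)t^2$.*

***(3) Low rate*** *$\xi(t)\le\Phi(t)+O(r)$, with an absolute implied constant.*

*Proof* (1) Fix $s$ and numbers with $\alpha+k\delta\le1$. Independently, put each hidden coordinate in class 0 with probability $\alpha$, in each of the classes $1,\dots,k$ with probability $\delta$, and otherwise in no class. For $S\subseteq\{1,\dots,k\}$, let $Z_S$ consist of this partition and the coordinates of $h^s$ in the classes $\{0\}\cup S$. With a common slow observation $w=y^{\gamma_n}$, put $a_S=\mathbb E[y\mid Z_S,w]$. Then

$$\lim\mathbb E|a_S|^2/n=e(y\mid Z_S)=\xi\big((\alpha+|S|\delta)m(s)\big).$$

We claim that

$$\mathbb E\langle a_S,a_T\rangle=\mathbb E|a_{S\cap T}|^2+o(n).\tag{4}$$

Put $Z=(Z_{S\cap T},w)$, $v=(a_S-a_{S\cap T})/2$, and $v'=(a_T-a_{S\cap T})/2$. If $h$ were uniform, $Z_S$ and $Z_T$ would be independent given $Z_{S\cap T}$. Hence, with $\mu$ the law of $h$,

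$$I(v;v'\mid Z)\le I(Z_S;Z_T\mid Z_{S\cap T})+\gamma_nn/2\le D(\mu\|\mathcal U)+\gamma_nn/2=o(n).$$

For any $\gamma_n'\to0$ and $\Lambda=v^{\gamma'_n}$, the tower property gives

$$2\,\mathbb E[v\mid Z,\Lambda]=\mathbb E[y\mid Z,\Lambda]-a_{S\cap T}.$$

Since $I(y;w,\Lambda\mid Z_{S\cap T})=o(n)$, Lemma 2(1) and Pythagoras' theorem show that the right side has mean square $o(n)$. Thus $e(v\mid Z)=0$. Lemma 2(2) gives $\mathbb E\langle v,v'\rangle=o(n)$, which is (4).

Expanding a square and using (4), we obtain

$$0\le\lim\frac1n\mathbb E\Big|\sum_S(-1)^{k-|S|}a_S\Big|^2=\sum_{j=0}^k(-1)^{k-j}\binom kj\xi\big((\alpha+j\delta)m(s)\big).$$

Since $m(s)$ can be arbitrarily close to 1, this covers every forward difference on $[0,1)$. The claim follows from (F4) and $\xi\le1$.

(2) Let $x=N_\rho y$, and let $w=y^{\gamma_n}$ with $\gamma_n\to0$. From $\eta(b)\le\ln2-b^2/2$ and whiteness,

$$\rho^2\,\mathbb E|\mathbb E[y\mid w]|^2=\mathbb E|\mathbb E[x\mid w]|^2\le2\big(n\ln2-H(x\mid w)\big)=o(n).$$

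Thus $c_0=\xi(0)=0$.

Now fix $0<s\le1/16$. For $\sigma\le s$, let $\mathcal O=(y^\gamma,h^\sigma)$ and $F(\gamma,\sigma)=\mathbb E|\mathbb E[y\mid\mathcal O]|^2$. Let $\Sigma_y,\Sigma_h,\Sigma_{yh}$ be the covariance matrices given $\mathcal O$. By (F3),

$$\partial_\gamma F=\mathbb E\|\Sigma_y\|^2,\qquad\partial_\sigma F=\mathbb E\|\Sigma_{yh}\|^2 .$$

Let $\Sigma_h^\circ$ be the off-diagonal part of $\Sigma_h$, so that $\Sigma_h\preceq \mathrm{Id}+\Sigma_h^\circ$. Let $\Pi$ project onto $p$ leading eigenvectors of $\Sigma_y$. Since the joint covariance is positive semidefinite, $\Sigma_{yh}=\Sigma_y^{1/2}M\Sigma_h^{1/2}$ for some $n\times p$ contraction $M$. Therefore

$$\|\Sigma_{yh}\|^2=\operatorname{tr}(M^{\mathsf T}\Sigma_yM\Sigma_h)\le\operatorname{tr}(\Pi\Sigma_y)+\|\Sigma_y\|\,\|\Sigma_h^\circ\|.\tag{5}$$

Choose $\gamma_n\to0$ so slowly that $D(\mu\|\mathcal U)\le\gamma_nn$, that $F(\gamma_n,s)/n\to\xi(m(s))$, and that

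$$\int_0^s\big(F(2\gamma_n,\sigma)-F(\gamma_n,\sigma)\big)\,d\sigma=o(n).\tag{6}$$

The last requirement can be met because $\lim_n\frac1n\int_0^sF(\gamma,\sigma)\,d\sigma$ is monotone in $\gamma$, and so has a limit as $\gamma\downarrow0$. We estimate the two terms of (5) for $\gamma\in[\gamma_n,2\gamma_n]$.

For the first term, the law of $x$ given $\mathcal O$ has mean divergence at most $sp/2+o(n)$ from $\mathcal U$, by whiteness and (F3). For a fixed projection $\Pi$ of rank $p$, a standard Gaussian vector $G$, and $0<\lambda<1/2$,

$$\mathbb E_{\mathcal U}e^{\lambda|\Pi x|^2}=\mathbb E_G\mathbb E_{\mathcal U}e^{\sqrt{2\lambda}\langle\Pi G,x\rangle}\le\mathbb E_Ge^{\lambda|\Pi G|^2}=(1-2\lambda)^{-p/2}.$$

Apply (F2) conditionally on $\mathcal O$, with $\lambda=\sqrt s$. This gives $\mathbb E|\Pi x|^2\le p(1+O(\sqrt s))+o(n)$. Since $\mathbb E|\Pi x|^2=\rho^2\mathbb E|\Pi y|^2+(1-\rho^2)p$,

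$$\mathbb E\operatorname{tr}(\Pi\Sigma_y)\le\mathbb E|\Pi y|^2\le p\big(1+O(\sqrt s/\rho^2)\big)+o(n).\tag{7}$$

For the second term, consider $T(\sigma)=\sum_jH(h_j\mid\mathcal O)-H(h\mid\mathcal O)\ge0$. We have $T(0)\le p\ln2-H(h\mid y^\gamma)\le2\gamma_nn$. By (F3), Itô's formula, and $\eta''(b)=-1/(1-b^2)$,

$$T'(\sigma)=-\frac12\mathbb E\sum_{j,k}\frac{(\Sigma_h)_{jk}^2}{(\Sigma_h)_{jj}}+\frac12\mathbb E\operatorname{tr}\Sigma_h\le-\frac12\mathbb E\|\Sigma_h^\circ\|^2,$$

where constant coordinates are omitted. Hence $\int_0^s\mathbb E\|\Sigma_h^\circ\|^2d\sigma\le4\gamma_nn$. Together with (6) and Cauchy–Schwarz, this yields

$$\frac1{\gamma_n}\int_{\gamma_n}^{2\gamma_n}\!\!\int_0^s\mathbb E\big[\|\Sigma_y\|\,\|\Sigma_h^\circ\|\big]\,d\sigma\,d\gamma\le\frac1{\gamma_n}\sqrt{o(n)\cdot4\gamma_n^2n}=o(n).$$

Integrate (5) in $\sigma$ and average in $\gamma$. Using (7) and $F(\gamma,0)=o(n)$, we get

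$$\xi(m(s))\le rs\big(1+O(\sqrt s/\rho^2)\big).$$

Letting $s\to0$ gives $c_1\le r$. Finally, $\xi(t)\le c_1t+(1-c_1)t^2\le rt+(1-r)t^2$.

(3) The function $j(\gamma,s)=\lim I(h;y^\gamma,h^s)/n$ is concave by (F3). The difference $pI_0(s)-I(h;h^s)$ is the divergence of the law of $h^s$ from its law under uniform $h$, and is at most $D(\mu\|\mathcal U)$. Thus $j(0,s)=rI_0(s)$. By concavity,

$$j(\varepsilon\gamma,s)\ge\varepsilon j(\gamma,0)+(1-\varepsilon)\,rI_0\big(s/(1-\varepsilon)\big).$$

Differentiate at $\varepsilon=0$, where equality holds. With $t=m(s)$, Eqs. 2 and 3 give

$$\frac\gamma2(1-\xi(t))\ge j(\gamma,0)-r\Phi(t)\ln2.\tag{8}$$

We may assume $\rho\le1/2$. Take $\gamma=\rho^2$. For a sign of any mean $b$, both $N_\rho$ and the Gaussian observation carry information $\rho^2(1-b^2)/2+O(\rho^4)$. Exchange the two observations one coordinate at a time, conditioning on all the others. This shows that $I(y;y^\gamma)=I(y;N_\rho y)+O(n\rho^4)$. By whiteness, $j(\rho^2,0)=r\ln2+O(\rho^4)$. Substitute in (8) and use (1). ∎

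## 5 Deep stacks

We first describe the layers that attain our bounds. A *parity decoder* has outputs $A_i(h)=\prod_{j\in S_i}h_j$, so it is linear over GF(2). That such decoders can be optimal goes back to Goblick [10].

**Lemma 4** *Let $A$ be a random parity decoder of rate $r$, injective with probability $1-o(1)$. Let $J_i$ be independent signs of mean $\rho=\rho(r)$, and put*

$$\mathcal Z=2^{-p}\sum_{\sigma\ne\mathbf 1}\prod_{i=1}^n\big(1+\rho J_iA_i(\sigma)\big).$$

*If $\mathcal Z\le e^{o(n)}$ with probability $1-o(1)$, then with probability $1-o(1)$ the map $A$ is the decoder of a balanced optimal layer.*

*Proof* Let $\mathcal Z_{\mathbf 1}$ be the omitted term. By the law of large numbers and the definition of $\rho$, $\ln\mathcal Z_{\mathbf 1}=o(n)$ in probability. Given $A$, the law $Q$ of $N_\rho A(h)$, with $h$ uniform, satisfies $D(Q\|\mathcal U)=\mathbb E_J\ln(\mathcal Z+\mathcal Z_{\mathbf 1})$. The logarithm is at most $n\ln2$, so this divergence has mean $o(n)$.

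By (F1), a uniform point is then within mean distance $n(1-\rho)/2+o(n)$ of the image of $A$, which is a subgroup. Encode each point by removing a fixed minimum weight representative of its coset. This encoder finds a nearest codeword and is balanced. ∎

We also need one elementary observation. Suppose the law of $(h,h')$ is invariant under isometries, and condition on the overlap being $\tau$. Then $(h_jh'_j)_j$ is uniform among the vectors of mean $\tau$. Uniformly for $|\tau|$ bounded away from 1,

$$\mathbb E\,A_i(h)A_i(h')=\begin{cases}\tau^k+o(1)&\text{if }|S_i|=k\text{ is fixed},\\ o(1)&\text{if }p/3\le|S_i|\le2p/3.\end{cases}\tag{9}$$

Indeed, the second expectation is the alternating sum of a hypergeometric law, which is unimodal with largest term $o(1)$.

For $a\in\{1,2\}$, define numbers $t_\ell^{(a)}$ by

$$t_L^{(a)}=1,\qquad t_{\ell-1}^{(a)}=\rho_\ell^{\,a}\Big(r_\ell\,t_\ell^{(a)}+(1-r_\ell)\big(t_\ell^{(a)}\big)^2\Big).\tag{10}$$

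**Theorem 2 (Deep stacks)** *Consider $L$ optimal layers with arbitrary labelings and uniform input, with $L$ fixed and $n\to\infty$. The bounds in (1) and (2) hold for all but a fraction $o(1)$ of the wirings, and hence also on average.*

***(1) Clustering*** *$V(g)\le t_0^{(2)}+o(1)$. Every decoder of $h_L$, even one fitted to the whole wired stack, has mean overlap with $x$ at most $\sqrt{t_0^{(2)}}+o(1)$.*

***(2) Reconstruction*** *If the layers are balanced, $K(g)\le t_0^{(1)}+o(1)$.*

***(3) Dependence on depth*** *If all $r_\ell\in[\delta,1-\delta]$, then $t_0^{(a)}\le C_\delta R\prod\rho_\ell^a$, where $C_\delta$ depends only on $\delta$.*

***(4) Sharpness*** *For all rates, there are balanced optimal layers with*

$$\mathbb E_gV(g)\to\frac R{r_L}\prod\rho_\ell^2,\qquad\mathbb E_gK(g)\to\frac R{r_L}\prod\rho_\ell .$$

*Proof* We prove (1) and (2) together. For $a=2$, let $x'$ be a conditionally independent copy of $x$ given $(g,h_L)$, with hidden vectors $h'_\ell$. For $a=1$, assume balance and put $h'_\ell=\hat h_\ell$. Let $\tau_\ell$ be the overlap of $h_\ell$ and $h'_\ell$. Then $\mathbb E[\tau_0\mid g]$ is $V(g)$ or $K(g)$ respectively. It suffices to show, by downward induction, that $|\tau_\ell|\le t_\ell^{(a)}+o(1)$ with probability $1-o(1)$. The statement on arbitrary decoders then follows from Cauchy–Schwarz.

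*Step 1: passing through a layer.* Averaged over the wiring, the input $u=g_{\ell-1}h_{\ell-1}$ of layer $\ell$ is uniform. Also $H(u\mid g)=H(h_{\ell-1}\mid g)$. Applying Lemma 1 from the bottom up shows that

$$H(h_\ell\mid g)=n_\ell\ln2-o(n)\tag{11}$$

and that every $(h_\ell,A_\ell)$ is white. Put $y=A_\ell(h_\ell)$ and $y'=A_\ell(h'_\ell)$.

For $a=2$, the two inputs of the layer are independent given $(g,h_\ell,h'_\ell)$. By Lemma 1, they can be coupled to independently generated $N_{\rho_\ell}y$ and $N_{\rho_\ell}y'$ at mean distance $o(n)$. For $a=1$, $\tau_{\ell-1}$ is the overlap of $u$ with $y'$, and $y'$ is a function of $(g,h_\ell)$. In both cases,

$$\tau_{\ell-1}=\rho_\ell^{\,a}\,\langle y,y'\rangle/n_{\ell-1}+o(1)\quad\text{in probability}.\tag{12}$$

For $\ell=L$ we have $y=y'$, so $\tau_{L-1}\to\rho_L^a$. This starts the induction. From now on $1\le\ell<L$, and so $t_\ell^{(a)}<1$.

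*Step 2: symmetry.* We claim that the law of $(h_\ell,h'_\ell)$ has divergence $o(n)$ from a law invariant under isometries.

For $a=1$, $h_\ell$ is uniform given $g$, and $h'_\ell=g_\ell^{-1}T(g_\ell h_\ell)$ for a map $T$ independent of $g_\ell$. The law of the pair is therefore invariant itself. In particular $h'_\ell$ is uniform.

For $a=2$, fix $g$, let $\mu_g$ be the law of $h_\ell$, and consider the map $h_\ell\mapsto h_L$. Let $\nu_g$ choose a uniform point, and then a second uniform point in the same fiber of this map. By the chain rule, the conditional law of the pair has divergence at most $2D(\mu_g\|\mathcal U)$ from $\nu_g$. Average over $g$, using (11) and convexity. The average of $\nu_g$ is invariant, because the map begins with the uniform isometry $g_\ell$. This proves the claim. For balanced layers the divergence is zero.

In both cases $h'_\ell$ has the same law as $h_\ell$, so $(h'_\ell,A_\ell)$ is white.

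*Step 3: conditioning.* An invariant law is a mixture of the uniform laws $\pi_\tau$ on the pairs of overlap $\tau$. The variable $\Lambda=(\tau_\ell,\langle y,y'\rangle)$ has entropy $O(\ln n)$. Conditionally on $\Lambda$, consider three non-negative quantities: the divergence of the pair from $\pi_{\tau_\ell}$, and the amounts by which the entropies of $N_{\rho_\ell}y$ and $N_{\rho_\ell}y'$ fall short of $n_{\ell-1}\ln2$. By the chain rule each has mean $o(n)$.

By Markov's inequality and the induction hypothesis, there is a set of values of $\Lambda$, of probability $1-o(1)$, on which all three are uniformly $o(n)$ and $|\tau_\ell|\le t_\ell^{(a)}+o(1)$. For each $n$, condition on the value in this set that maximizes $|\langle y,y'\rangle|$, and let $t=\lim\tau_\ell$.

The law $\pi_{\tau_\ell}$ is the law of a uniform vector and its image under $N_t$, conditioned on an event of probability $e^{-o(n)}$. Hence the conditioned pair is $t$-generic, and both of its codes are white. If $t<0$, replace $h'_\ell$ by $-h'_\ell$ and its decoder by $A_\ell(-\,\cdot)$. Lemma 3(1) and Theorem 1(2) give

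$$\lim|\langle y,y'\rangle|/n_{\ell-1}\le r_\ell|t|+(1-r_\ell)t^2 .$$

With (12), this completes the induction.

(3) Put $\theta=\rho(1-\delta)<1$. By (10), $t_\ell^{(a)}\le\theta^{L-\ell}$ and

$$t_{\ell-1}^{(a)}\le\rho_\ell^{\,a}r_\ell\,t_\ell^{(a)}\big(1+t_\ell^{(a)}/\delta\big).$$

Multiplying these inequalities gives the claim with $C_\delta=\exp(1/(\delta(1-\theta)))$.

(4) Choose the sets $S_i$ independently and uniformly. Then $\mathbb E\mathcal Z\le1$, and $A$ is injective with probability $1-o(1)$, so Lemma 4 applies. With probability greater than $1/4$, the first $p$ outputs are linearly independent over GF(2). In that case, relabel the hidden states so that these outputs are the hidden bits. The remaining sets are still uniform, and with probability $1-o(1)$ all have sizes in $[p/3,2p/3]$.

Use such a layer at every level. By Step 2, the pairs have exactly invariant laws, and we have shown that their overlaps stay away from $\pm1$. Equations 9 and 12 give $\mathbb E\tau_{\ell-1}=\rho_\ell^ar_\ell\,\mathbb E\tau_\ell+o(1)$ for $\ell<L$. Since $\mathbb E\tau_{L-1}\to\rho_L^a$, the result follows. ∎

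As an example, let every layer halve the width, so that $\rho_\ell<0.78$. The first three iterates of (10) with $a=2$ are less than $0.61$, $0.3$, and $0.119<2^{-3}$. Thus, from depth three on, almost every wiring clusters worse than deleting bits. With $a=1$, the tenth iterate is less than $0.0008<2^{-10}$. From depth ten on, almost every wiring of a balanced stack also has larger Hamming distortion than deleting bits.

## 6 Two layers at low rate

When the first rate is small, Theorem 1(3) is stronger than (10) and leads to an exact answer. Define

$$\Psi(t)=\sup\Big\{\sum_kc_kt^k:\ c_k\ge0,\ \sum_kc_kq^k\le\Phi(q)\text{ for all }q\in[0,1)\Big\}.$$

Then $t^2/(4\ln2)\le\Psi(t)\le\Phi(t)$. The function $m^{-1}$ also appears in the design of Raptor codes at low signal-to-noise ratio [21], where it describes when belief propagation makes progress. Here its integral constrains all optimal decoders, linear or not.

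For the construction we use Guerra's replica-symmetric bound [11], in the form that allows odd terms [22, Sect. 14.4]. Let $\zeta$ be a polynomial with non-negative coefficients and no terms of degree less than 2. Let $X$ be a centered Gaussian field on $\mathbb H^p$ with covariance $p\,\zeta(\langle\sigma,\sigma'\rangle/p)$. For real $b$ and $q\in[0,1]$,

$$\limsup_p\frac1p\mathbb E\ln\Big(2^{-p}\sum_\sigma e^{X(\sigma)+b\sum_j\sigma_j}\Big)\le\mathbb E\ln\cosh\big(b+\sqrt{\zeta'(q)}\,G\big)+\frac{\zeta(1)-\zeta(q)-(1-q)\zeta'(q)}2.\tag{13}$$

Applying this bound at each fixed overlap follows El Alaoui and Krzakala [7]. The convexity arguments here and in (8) are related to the Hopf formula for inference problems [4].

**Theorem 3 (Two layers)** *Let $V^*(r_1,r_2)$ be the supremum of $\limsup_n\mathbb E_gV(g)$ over all stacks of two optimal layers of rates $r_1,r_2$, with uniform input and random wiring. For fixed $r_2\in(0,1)$,*

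$$\lim_{r_1\to0}\frac{V^*(r_1,r_2)}{\rho(r_1r_2)^2}=\frac{\Psi\big(\rho(r_2)^2\big)}{r_2}.$$

*The right side is asymptotic to $r_2\ln2$ as $r_2\to0$.*

*Proof* Write $r=r_1$, $\rho=\rho(r_1)$, $p=n_1$, and $t=\rho(r_2)^2$. By (1) and the bounds on $\Psi$, it suffices to prove that $V^*/\rho^2\to\Psi(t)$.

*Upper bound.* In the proof of Theorem 2 with $a=2$, we have $\tau_1\to t$ in probability. By Step 2 and the chain rule, $(h_1,h'_1)$ is $t$-generic. Lemma 3(1) and (12) give $\lim\mathbb E_gV\le\rho^2\xi(t)$, where $\xi$ is the profile of the first layer.

Along any sequence of such profiles with $r\to0$, pass to a subsequence on which every coefficient converges. The coefficients sum to at most 1, so the profiles converge pointwise on $[0,1)$. By Theorem 1, the limit is admissible in the definition of $\Psi$. Hence $\limsup V^*/\rho^2\le\Psi(t)$.

*Construction.* Truncate an admissible series and multiply it by $1-\varepsilon$. This gives a non-zero polynomial $\xi(q)=\sum_{k\ge2}c_kq^k\le(1-\varepsilon)\Phi(q)$, with $\xi(t)$ as close to $\Psi(t)$ as desired. There are no terms of lower degree because $\Phi(q)=O(q^2)$.

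Choose the outputs of $A$ independently. With probability $c_k$, an output is the product of $k$ hidden bits drawn with replacement. With the remaining probability $1-\xi(1)\ge\varepsilon$, it is *dense*, meaning the product over a uniform subset. For $r<\varepsilon$, the dense outputs make $A$ injective with probability $1-o(1)$.

Suppose that Lemma 4 applies. Then (9) and (12) give $\mathbb E_gV\to\rho^2\xi(t)$ for a typical $A$ and any optimal second layer, as required. It remains to bound $\mathcal Z$ for all sufficiently small fixed $r$.

Let $\chi_i=0$ for dense outputs and $\chi_i=A_i$ otherwise. For each possible mean $\kappa$ of a vector in $\mathbb H^p$, put

$$\mathcal Z_\kappa=2^{-p}\sum_{\sigma:\ \sum_j\sigma_j=\kappa p}\ \prod_i\big(1+\rho J_i\chi_i(\sigma)\big).$$

A dense factor has conditional mean 1 at every $\sigma\ne\mathbf 1$. By Markov's inequality, it suffices to show that $\sum_\kappa\mathcal Z_\kappa\le e^{o(n)}$ with probability $1-o(1)$. On the slice of mean $\kappa$,

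$$\mathbb E\chi_i(\sigma)=\xi(\kappa),\qquad\mathbb E\chi_i(\sigma)\chi_i(\sigma')=\xi(\langle\sigma,\sigma'\rangle/p).$$

*Small means.* Choose $\kappa_0>0$ such that $\xi(q)\le(1-\varepsilon/2)q^2/(4\ln2)$ on $[0,\kappa_0]$. For $|\kappa|\le\kappa_0$ and large $n$, Eq. 1 gives

$$\mathbb E\mathcal Z_\kappa\le\exp\big(-p\kappa^2/2+n\rho^2\xi(|\kappa|)\big)\le1 .$$

These slices therefore contribute at most $p+1$ in expectation.

*Other means.* Replace the factors of $\mathcal Z_\kappa$, one at a time, by

$$\exp\big(X_i(\sigma)+\rho^2\xi(\kappa)-\rho^2\xi(1)/2\big),$$

where the $X_i$ are independent centered Gaussian fields with covariance $\rho^2\xi(\langle\sigma,\sigma'\rangle/p)$. Let $\nu$ be the probability measure on the slice defined by the other factors. For either version of factor $i$, the expected logarithm of its $\nu$-average is

$$\rho^2\xi(\kappa)-\frac{\rho^2}2\,\mathbb E_{\nu\otimes\nu}\,\xi(\langle\sigma,\sigma'\rangle/p)+O(\rho^3).$$

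For the original factor this is Taylor's formula. For the Gaussian factor, expand $\mathbb E\ln\mathbb E_\nu e^{\sqrt\lambda X_i}$ at $\lambda=0$. Gaussian integration by parts gives the first derivative, and bounds the second by $O(\rho^4)$ uniformly in $\nu$. Thus all the replacements together change $\mathbb E\ln\mathcal Z_\kappa$ by $O(n\rho^3)=O(p\rho)$.

Put $\zeta=(\rho^2/r)\xi$. By (1), $\zeta'\ge\xi'$ and $\zeta/2\le(1-\varepsilon)\Phi\ln2$ on $[0,1)$. The field $\sum_iX_i$ has the covariance required in (13), up to a factor $1+o(1)$.

Consider any sequence of slices with $\kappa_n\to\kappa$ and $q=|\kappa|\ge\kappa_0$. Put $s=\zeta'(q)$ and $b=s\operatorname{sign}\kappa$. Insert the factor $\exp(b\sum_j\sigma_j-bp\kappa_n)$, which equals 1 on the slice, and extend the sum to the whole cube. Using $\zeta(\kappa)\le\zeta(q)$ and (13), then (2), and then the convexity of $\zeta$ on $[0,1]$, we obtain

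$$\begin{aligned}\lim\frac1p\mathbb E\ln\mathcal Z_{\kappa_n}&\le\frac{\zeta(q)+s(1-q)}2-I_0(s)+O(\rho)\\&=\frac{\zeta(q)+\zeta'(q)(m(s)-q)}2-\Phi(m(s))\ln2+O(\rho)\\&\le\frac{\zeta(m(s))}2-\Phi(m(s))\ln2+O(\rho)\\&\le-\varepsilon\,\Phi\big(m(\xi'(\kappa_0))\big)\ln2+O(\rho).\end{aligned}$$

For small $r$ this is negative, uniformly over these slices. Changing one pair $(J_i,\chi_i)$ changes $\ln\mathcal Z_\kappa$ by $O(1)$. The bounded differences inequality and a union bound show that all these $\mathcal Z_\kappa$ are at most 1 with probability $1-o(1)$. Hence Lemma 4 applies. ∎

## 7 Discussion and conclusion

### 7.1 Coordinated layers

The exceptional wirings in Theorem 2 cannot be removed. Uniform bits are successively refinable [9]: there is an optimal first layer whose first $n_L$ hidden bits are themselves an optimal encoding at rate $R$. Fix balanced optimal upper layers and any wiring. The map $h_1\mapsto h_L$ has fibers of equal size, so the first layer can be relabeled to make $h_L$ equal to this coarse encoding. For that wiring, $V\to\rho(R)^2$.

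Thus the loss does not come from the architecture. Such a labeling must be tailored to the upper layers, and Theorem 2 applies to it as soon as they are replaced by typical isometric copies.

### 7.2 Noise in the hidden layer

Theorem 1 also limits index assignment for a single optimal layer on uniform bits. Suppose the decoder receives $N_\theta h$, with $0\le\theta<1$. Two independent posterior samples of $h$ form a $\theta^2$-generic pair, by the calculation in Lemma 3(2). Lemma 3(1) and the argument for (12) show that the retained variance is at most

$$\rho(r)^2\big(r\theta^2+(1-r)\theta^4\big)+o(1),$$

for every labeling. The systematic layers of Theorem 2(4) retain at least $\rho(r)^2r\theta^2-o(1)$ through their first $p$ coordinates. Hence the leading term as $\theta\to0$ is exact.

### 7.3 Open questions

Several problems remain: (1) the exact Hamming distortion when the decoder is refitted, or when the layers are unbalanced, for which we only have the bound in Theorem 2(1); (2) the set of all profiles at a fixed positive rate; (3) the best randomly wired stack when the layers are allowed to be suboptimal; and (4) the extension to non-uniform data.
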